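\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}

\begin{document}

\title{A short proof of the chi-squared limit of empirical likelihood-based portmanteau tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Fan, Zhang and Liu proposed a weighted empirical likelihood portmanteau test for ARMA models with GARCH errors of possibly infinite variance, and stated that its null limit is chi-squared. We derive this limit from one deterministic inequality between empirical likelihood and least squares. The proof solves no Lagrange equation and studies no estimator. It uses two conditions that the original argument leaves unstated: an invertible covariance matrix, and the absence of a second root of the estimating equations. Two examples show that the theorem is false if either is omitted.
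\end{abstract}

{\it Keywords: ARMA model; GARCH process; empirical likelihood; infinite variance; Wilks' theorem}

\section{Introduction}

Let $\{X_t\}$ follow the autoregressive moving average (ARMA) model
\begin{equation}\label{eq:arma}
X_t=\mu+\sum_{i=1}^p\phi_iX_{t-i}+\sum_{j=1}^q\psi_j\eps_{t-j}+\eps_t .
\end{equation}
Since \citet{BP70} and \citet{LB78}, the fit of such a model has been judged by the first $m$ autocorrelations of its residuals. The classical critical values are not valid for the GARCH errors
\begin{equation}\label{eq:garch}
\eps_t=\eta_t\sigma_t,\qquad
\sigma_t^2=\omega+\sum_{i=1}^ra_i\eps_{t-i}^2+\sum_{j=1}^sb_j\sigma_{t-j}^2,
\end{equation}
where the coefficients are positive and the $\eta_t$ are i.i.d.\ with mean zero and variance one. \citet{LFZL} therefore proposed two profile empirical likelihood (EL) tests. The second uses self-weighting in the manner of \citet{Ling07}. Their main theorem says that its null limit is $\chi^2_m$, even if $E\eps_t^2=\infty$.

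Their proof follows \citet{QL94}, with estimates taken from \citet{Ling07} and \citet{Ma22}. It bounds and expands the Lagrange multiplier, expands the likelihood to third order, and then locates and expands the maximizer. The general treatment of \citet{NS04} also passes through the existence and rate of the multiplier, the consistency of the estimator, and the first-order conditions. The dual argument of \citet{HMV09} concerns plug-in rather than profile statistics, and assumes a convex hull condition.

These steps can be avoided. Regress the constant $1$ on the estimating functions. Let $Q$ be the sum of the squared fitted values, $\kappa$ the largest absolute fitted value, and $R$ minus twice the log EL ratio. We show in a few lines that
\[
\frac{Q}{1+\kappa}\le R\le\frac{Q}{1-\kappa},
\]
where the upper bound requires $\kappa<1$ and the lower bound holds for all data. Near the true parameter $\kappa$ is small, so $R$ is nearly quadratic. Elsewhere the lower bound makes $R$ large. The theorem follows by minimizing the quadratic.

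The ingredients have precedents. \citet{PS13} obtain deterministic error bounds for the quadratic approximation by estimating the multiplier. \citet{DGN21} and \citet{Nam26} work directly with the weights for functionals of a mean; the latter pairs explicit linear weights with a dual lower bound, as we do. Our linear weights are those of Euclidean likelihood \citep{Owen01}. Our lower bound is a damped Newton step in the dual problem, a device from the theory of self-concordance \citep{NN94,Owen13}. \citet{NS04} also use a trial multiplier to control the sample moments. The gain here is that a single inequality, free of rank and convex hull conditions, handles the whole parameter space.

Section 2 states the results, Section 3 shows why two conditions must be made explicit, and Section 4 concludes. All proofs are in the Appendix.

\section{Methodology and main results}

Write $\theta=(\mu,\phi_1,\dots,\phi_p,\psi_1,\dots,\psi_q)^\top$ and $d=p+q+1$, and let $\theta_0$ be the true value. Put $\phi(z)=1-\sum\phi_iz^i$ and $\psi(z)=1+\sum\psi_jz^j$. With $B$ the backshift operator and $w_t$ a positive weight, define
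\[
\eps_t(\theta)=\psi(B)^{-1}\{\phi(B)X_t-\mu\},\qquad e_t(\theta)=\eps_t(\theta)/w_{t-1}.
\]
A dot denotes differentiation in $\theta$. For fixed $m\ge1$, the estimating function of \citet{LFZL} under the null hypothesis is
\[
Z_t(\theta)=e_t(\theta)H_t(\theta),\qquad
H_t(\theta)=\big(\dot e_t(\theta)^\top,e_{t-1}(\theta),\dots,e_{t-m}(\theta)\big)^\top\in\mathbb R^{d+m}.
\]
Sums, products and maxima over $t$ run from $m+1$ to $n$, and $N=n-m$. For vectors $z_t$ let
\begin{equation}\label{eq:R}
R=-2\log\sup\Big\{\prod_t(Np_t):\ p_t\ge0,\ \sum_tp_t=1,\ \sum_tp_tz_t=0\Big\},
\end{equation}
with $R=\infty$ if no positive weights are feasible. We write $R(\theta)$ when the vectors depend on $\theta$. The weighted statistic is $\tilde\ell(0)=\inf_{\theta\in\Theta}R(\theta)$ with $z_t=Z_t(\theta)$. The unweighted statistic $\ell(0)$ is the case $w_t\equiv1$.

Conditions \textbf{(C1)}--\textbf{(C4)} below are numbered as in \citet{LFZL}. The two conditions left unstated there are the following.
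\begin{itemize}
\item[\textbf{(N)}] The matrix $\Sigma=E\{Z_t(\theta_0)Z_t(\theta_0)^\top\}$ exists and is nonsingular.
\item[\textbf{(I)}] The equation $EZ_t(\theta)=0$ has no root in $\Theta$ other than $\theta_0$.
\end{itemize}

\subsection{Finite variance innovations}

Throughout, $\{X_t\}$ is the stationary solution of \eqref{eq:arma}. Assume:
\begin{itemize}
\item[\textbf{(C1)}] $\Theta\subset\mathbb R^d$ is compact and has $\theta_0$ in its interior. For each $\theta\in\Theta$, the polynomials $\phi$ and $\psi$ are coprime and have no zero in $|z|\le1$, and $\phi_p\ne0$ or $\psi_q\ne0$.
\item[\textbf{(C2)}] $E|\eps_t|^{4+\delta}<\infty$ for some $\delta>0$.
\end{itemize}

\begin{theorem}\label{th:1}
Let $w_t\equiv1$, and let $\{\eps_t\}$ be a stationary ergodic martingale difference sequence with natural filtration $\{\F_t\}$. Under \textbf{(C1)}, \textbf{(C2)} and \textbf{(N)}, $\ell(0)\dto\chi^2_m$ as $n\to\infty$.
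\end{theorem}

\subsection{Infinite variance innovations}

Now let $\eps_t$ follow \eqref{eq:garch}. Put $\F_t=\sigma(\eta_u:u\le t)$ and $\xi_{\rho,t}=1+\sum_{i\ge0}\rho^i|X_{t-i}|$, and assume:
\begin{itemize}
\item[\textbf{(C3)}] $w_t$ is a fixed measurable function of $(\eta_t,\eta_{t-1},\dots)$, bounded away from zero. For some $\delta>0$ and all $\rho\in(0,1)$, $E(w_t^{-4}\xi_{\rho,t}^{4+\delta})<\infty$.
\item[\textbf{(C4)}] The top Lyapunov exponent of the recursion \eqref{eq:garch} is negative.
\end{itemize}
Under \textbf{(C4)}, the recursion has a strictly stationary solution in which $\sigma_t$ is a function of $(\eta_{t-1},\eta_{t-2},\dots)$ \citep{BoPi92}. We work with this solution. The main theorem is as follows.

\begin{theorem}\label{th:2}
Assume \textbf{(C1)}, \textbf{(C3)}, \textbf{(C4)} and \textbf{(N)}. If \textbf{(I)} holds, then
\[
\tilde\ell(0)\dto\chi^2_m\qquad\text{as }n\to\infty.
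\]
Condition \textbf{(I)} holds automatically if $q=0$, or if $\Theta$ is a sufficiently small fixed ball centred at $\theta_0$.
\end{theorem}

\begin{remark}
The proof of \citet{LFZL} inverts $\Sigma$, and its expansions are established only within $O(n^{-1/2})$ of $\theta_0$. Theorem \ref{th:2} covers that local statement without \textbf{(I)}, and the global statement with it. Enlarging $\Theta$ can only decrease $\tilde\ell(0)$, so the test is at worst asymptotically conservative when \textbf{(I)} fails.
\end{remark}

\begin{remark}
We have corrected two misprints. The original has $|z|<1$ in \textbf{(C1)} and starts the sum in $\xi_{\rho,t}$ at $i=1$; we use the standard forms, as in \citet{ZL11}. We have also spelled out stationarity and ergodicity in Theorem \ref{th:1}.
\end{remark}

The weight recommended by \citet{LFZL} is a sample version of
\begin{equation}\label{eq:w}
w_t=\max\Big\{M,\ \sum_{i\ge1}\pi_i|X_{t+1-i}|\Big\},\qquad\pi_i=e^{-\log^2i},\quad M>0.
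\end{equation}
Their sum is truncated, and their threshold $M_X$ is the 90\% sample quantile of $|X_t|$. That weight is neither stationary nor adapted, so it needs a separate statement.

\begin{corollary}\label{cor}
Assume \textbf{(C1)} and \textbf{(C4)}. The weight \eqref{eq:w} satisfies \textbf{(C3)} and makes $\Sigma$ finite. It satisfies \textbf{(N)} whenever $\eta_t$ is unbounded. Theorem \ref{th:2} for this weight remains true if the statistic is computed with zero initial values and with any threshold $M_X\pto M$.
\end{corollary}

\section{Two examples}

The following examples satisfy all of \textbf{(C1)}--\textbf{(C4)}. They play no part in the proofs of the theorems.

\begin{example}[Condition \textbf{(N)} cannot be omitted]\label{ex:1}
Let $p=q=m=1$ and $w_t\equiv1$. Let $\eta_t=\pm1$ with equal probabilities and $\omega+\sum a_i+\sum b_j=1$, so that $\sigma_t\equiv1$. Let $\Theta$ be a small ball centred at $\theta_0=(0,1/2,0)^\top$. Then $\ell(0)=\tilde\ell(0)$ converges in distribution to the minimum of two independent $\chi^2_1$ variables. The nominal 5\% test has asymptotic size 0.25\%.
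\end{example}

\begin{example}[Condition \textbf{(I)} cannot be omitted]\label{ex:2}
Let $m=1$, and use the weight \eqref{eq:w} with $M$ a 90\% quantile of $|X_t|$. There are an ARMA model with bounded i.i.d.\ errors ($r=s=0$) and a set $\Theta$ such that \textbf{(N)} holds, but
\[
\lim_{n\to\infty}P\{\tilde\ell(0)>x\}<P(\chi^2_1>x)\qquad\text{for every }x>0.
\]
The same is true for the sample version of the weight.
\end{example}

For the effect of multiple roots on EL with independent data, see \citet{LC23}.

\section{Concluding discussions}

Comparing EL with least squares reduces the theorem to a central limit theorem at $\theta_0$ and a law of large numbers for difference quotients. The estimating function needs two moments at $\theta_0$ and only one elsewhere, and the extra $\delta$ in \textbf{(C2)} and \textbf{(C3)} is not used. We have not determined whether the weight \eqref{eq:w}, with the quantile threshold, satisfies \textbf{(N)} for every bounded $\eta_t$.

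\section*{Appendix: Proofs of the main results}

Theorem \ref{th:2} rests on Lemmas \ref{lem:1}--\ref{lem:3} and on two classical facts about stationary ergodic sequences.
\begin{itemize}
\item[(F1)] If $f_t$ are continuous random functions on a compact set and $E\sup\|f_t\|<\infty$, then $Ef_t$ is continuous and $N^{-1}\sum f_t\to Ef_t$ uniformly, almost surely \citep{Rao62}.
\item[(F2)] If $Y_t$ are martingale differences with finite covariance matrix $\Sigma$, then $N^{-1/2}\sum Y_t\dto\mathcal N(0,\Sigma)$ \citep{Bil61}.
\end{itemize}
We also use that the maximum of $N$ identically distributed integrable variables is $o_p(N)$, by the union bound. The letter $C$ denotes a constant that may change.

\begin{lemma}\label{lem:1}
For arbitrary vectors $z_t$, let $h_t=\beta^\top z_t$, where $\beta$ minimizes $\sum(1-\beta^\top z_t)^2$. Put $Q=\sum h_t^2$ and $\kappa=\max|h_t|$. Then $R$ in \eqref{eq:R} satisfies
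\begin{equation}\label{eq:key}
R\ge\frac{Q}{1+\kappa},\qquad\text{and}\qquad R\le\frac{Q}{1-\kappa}\quad\text{if }\kappa<1.
\end{equation}
Consequently,
\begin{equation}\label{eq:far}
\Big\|\sum z_t\Big\|\le(R+1)\Big(\sum\|z_t\|^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The normal equations are $\sum(1-h_t)z_t=0$. Multiplying by $\beta^\top$ gives $\sum h_t=Q$. We use the bound
\[
2\log(1+x)=2x-2\int_0^x\frac{y\,dy}{1+y}\ge2x-\frac{x^2}{c},\qquad 0<c\le\min(1,1+x).
\]

Take $c=1/(1+\kappa)$, so that $1+ch_t\ge c$. Feasible weights satisfy $\sum p_t(1+ch_t)=1$. By the inequality of arithmetic and geometric means, $\prod Np_t(1+ch_t)\le1$. Hence
\[
R\ge2\sum\log(1+ch_t)\ge2cQ-cQ=cQ.
\]
If $\kappa<1$, the weights $p_t=(1-h_t)/(N-Q)$ are positive and feasible. Hence
\[
R\le-2\sum\log(1-h_t)+2N\log(1-Q/N)\le2Q+\frac{Q}{1-\kappa}-2Q.
\]
Finally, $\kappa\le\sqrt Q$ gives $R\ge\sqrt Q-1$. Now \eqref{eq:far} follows from $\sum z_t=\sum h_tz_t$ and the Cauchy--Schwarz inequality.
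\end{proof}

\begin{lemma}\label{lem:2}
Let $\Theta\subset\mathbb R^d$ be compact with $\theta_0$ in its interior. Let $z_t(\theta)=Y_t+G_t(\theta)(\theta-\theta_0)$ be random vectors in $\mathbb R^{d+m}$, possibly depending on $n$. Suppose that:
\begin{itemize}
\item[(a)] $S=N^{-1/2}\sum Y_t\dto\mathcal N(0,\Sigma)$ with $\Sigma$ nonsingular, $N^{-1}\sum Y_tY_t^\top\pto\Sigma$, and $\max\|Y_t\|=o_p(\sqrt N)$;
\item[(b)] $N^{-1}\sum G_t(\theta)=G(\theta)+o_p(1)$ and $\sum\|G_t(\theta)\|^2=o_p(N^2)$, uniformly on $\Theta$;
\item[(c)] $G$ is nonrandom and continuous, $\Gamma=G(\theta_0)$ has rank $d$, and $G(\theta)(\theta-\theta_0)\ne0$ for $\theta\ne\theta_0$.
\end{itemize}
Then
\begin{equation}\label{eq:lim}
\inf_{\theta\in\Theta}R(\theta)=\min_{u\in\mathbb R^d}\|\Sigma^{-1/2}(S+\Gamma u)\|^2+o_p(1)\dto\chi^2_m.
\end{equation}
\end{lemma}

\begin{proof}
An invertible linear map of the $z_t$ does not change $R$, so assume $\Sigma=I$. Put $u=\sqrt N(\theta-\theta_0)$. By (c), there is $c>0$ with $\|G(\theta)u\|\ge c\|u\|$ on $\Theta$: use the rank near $\theta_0$ and compactness elsewhere. By (b), uniformly on $\Theta$,
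\begin{equation}\label{eq:lin}
\frac1{\sqrt N}\sum z_t(\theta)=S+G(\theta)u+o_p(1)\|u\|,\qquad
\Big(\frac1N\sum\|z_t(\theta)-Y_t\|^2\Big)^{1/2}=o_p(1)\|u\|.
\end{equation}

Fix $K>0$. The ball $\|u\|\le K$ lies in $\Theta$ for large $n$. Uniformly on it, (a) and \eqref{eq:lin} give $N^{-1}\sum z_tz_t^\top=I+o_p(1)$ and $\max\|z_t\|=o_p(\sqrt N)$. So in Lemma \ref{lem:1} we have $\sqrt N\beta=S+\Gamma u+o_p(1)$ and $\kappa=o_p(1)$. By \eqref{eq:key},
\[
R(\theta)=\|S+\Gamma u\|^2+o_p(1)\qquad\text{uniformly for }\|u\|\le K.
\]
Outside the ball, divide \eqref{eq:far} by $\sqrt N$, insert \eqref{eq:lin}, and multiply by $K/\|u\|<1$. This gives $cK-\|S\|-o_p(1)\le\{R(\theta)+1\}\{\sqrt{d+m}+o_p(1)\}$, that is,
\[
R(\theta)\ge\frac{cK-\|S\|}{\sqrt{d+m}}-1-o_p(1)\qquad\text{uniformly for }\|u\|>K.
\]
Thus the equality in \eqref{eq:lim} holds on the event that $(cK-\|S\|)/\sqrt{d+m}-1>\|S\|^2$ and the minimizer of $\|S+\Gamma u\|^2$ has norm at most $K$. Since $S=O_p(1)$, the probability of this event tends to one as $K\to\infty$, uniformly in $n$. This proves the equality. The minimum is the squared length of the projection of $S$ on the orthogonal complement of the range of $\Gamma$. That space has dimension $m$, which gives the limit.
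\end{proof}

Let $|f|_k$ be the supremum over $\Theta$ of the norms of $f$ and of its derivatives up to order $k$.

\begin{lemma}\label{lem:3}
In the setting of either theorem:
\begin{itemize}
\item[(i)] $E|e_t|_2^2<\infty$.
\item[(ii)] For $\theta\in\Theta$ put $v_t=\psi(B)^{-2}X_t$. The variables $1,v_{t-1},v_{t-2},\dots$ are linearly independent, and $\dot\eps_t(\theta)$ is an invertible linear transform of $(1,v_{t-1},\dots,v_{t-p-q})^\top$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By compactness, there is $\rho<1$ such that $\psi(z)\ne0$ for $|z|\le1/\rho$ and $\theta\in\Theta$. By Cauchy's estimate, the $i$th Taylor coefficients of $\phi/\psi$ and of its first two $\theta$-derivatives are $O(\rho^i)$, uniformly on $\Theta$. Since $\phi(0)/\psi(0)=1$, the function $\eps_t(\cdot)-X_t$ is $\F_{t-1}$-measurable, and
\begin{equation}\label{eq:env}
|\eps_t(\cdot)-X_t|_2\le C\xi_{\rho,t-1},\qquad\text{so}\qquad|\eps_t(\cdot)|_2\le|\eps_t|+C\xi_{\rho,t-1}.
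\end{equation}
Under \textbf{(C2)} this proves (i). In the GARCH case, the essential infimum $c>0$ of $\sigma_t^2$ satisfies $c\ge\omega+c\sum b_j$, so $\sum b_j<1$. Solving \eqref{eq:garch} for the stationary sequence $\sigma_t^2$ then gives $\sigma_t\le C(1+\sum_{i\ge1}\rho_1^i|\eps_{t-i}|)$ for some $\rho_1<1$. We may take $\rho>\rho_1$. By \eqref{eq:env}, $|\eps_{t-i}|\le C\xi_{\rho,t-i}\le C\rho^{-i}\xi_{\rho,t-1}$. Hence $\sigma_t\le C\xi_{\rho,t-1}$, and
\begin{equation}\label{eq:env2}
|e_t|_2\le C(1+|\eta_t|)\,\xi_{\rho,t-1}/w_{t-1}.
\end{equation}
The two random factors are independent, and both are square integrable by $E\eta_t^2=1$ and \textbf{(C3)}.

(ii) The difference $v_t-\eps_t$ is $\F_{t-1}$-measurable and $\eps_t$ is not. So no $v_t$ is a linear combination of $1$ and its predecessors. Next,
\[
\frac{\partial\eps_t(\theta)}{\partial\mu}=-\frac1{\psi(1)},\qquad
\frac{\partial\eps_t(\theta)}{\partial\phi_i}=-\psi(B)v_{t-i},\qquad
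\frac{\partial\eps_t(\theta)}{\partial\psi_j}=-\phi(B)v_{t-j}+\frac{\mu}{\psi(1)^2}.
\]
It remains to see that $P_1\psi=P_2\phi$, with $\deg P_1<p$ and $\deg P_2<q$, forces $P_1=P_2=0$. By coprimality, $\phi$ divides $P_1$ and $\psi$ divides $P_2$. Since $\deg\phi=p$ or $\deg\psi=q$, one of $P_1,P_2$ vanishes, and then so does the other.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
We check the conditions of Lemma \ref{lem:2}. Outside the norms $|\cdot|_k$, an omitted argument is $\theta_0$. The function $H_t(\cdot)$ is $\F_{t-1}$-measurable and $E(e_t\mid\F_{t-1})=0$. So $Y_t=Z_t(\theta_0)$ is a stationary ergodic martingale difference sequence, and (a) follows from \textbf{(N)}, (F1) and (F2).

For (b), put $G_t(\theta_0)=\dot Z_t$ and, for $\Delta=\theta-\theta_0\ne0$,
\[
G_t(\theta)=\dot Z_t+\{Z_t(\theta)-Y_t-\dot Z_t\Delta\}\Delta^\top/\|\Delta\|^2 .
\]
Then $Z_t(\theta)=Y_t+G_t(\theta)\Delta$, and $G_t$ is continuous. We have $|G_t|_0\le C|Z_t|_1$, by the mean value theorem in a ball around $\theta_0$ and trivially outside it. Also $|Z_t|_1\le C\sum_{l=0}^m|e_{t-l}|_2^2$, which is integrable by Lemma \ref{lem:3}(i). So (F1) applies with $G=EG_t$, and
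\[
\sum|G_t|_0^2\le\max|G_t|_0\cdot\sum|G_t|_0=o_p(N^2).
\]

For (c), the identity $E(e_t\dot H_t)=0$ gives $\Gamma=E(H_t\dot e_t^\top)$. Its top block $J=E(\dot e_t\dot e_t^\top)$ is nonsingular by Lemma \ref{lem:3}(ii). Since $G(\theta)\Delta=EZ_t(\theta)$, the last part of (c) is \textbf{(I)}. Lemma \ref{lem:2} now gives $\tilde\ell(0)\dto\chi^2_m$.

Finally, $G(\theta)$ has rank $d$ near $\theta_0$, so \textbf{(I)} holds on a small ball. If $q=0$, then $e_t(\theta)$ is affine and the top block of $EZ_t(\theta)$ is $J\Delta$, so \textbf{(I)} holds on all of $\Theta$.
\end{proof}

This completes the proof of the main theorem. We turn to the other statements.

\begin{proof}[Proof of Theorem \ref{th:1}]
The preceding proof applies once \textbf{(I)} is verified. Uniqueness of the root for constant weights goes back to \citet{AS74}; here is a direct argument. Suppose $EZ_t(\theta)=0$. By Lemma \ref{lem:3}(ii), $\eps_t(\theta)$ has mean zero and $\gamma_k=E\{\eps_t(\theta)v_{t-k}\}$ vanishes for $1\le k\le p+q$. With $\phi^*,\psi^*$ the true polynomials,
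\[
\phi^*(B)\psi(B)\eps_t(\theta)=\phi(B)\psi^*(B)\eps_t .
\]
For $k>p+q$ the right side is orthogonal to $v_{t-k}$, so $\gamma_k$ is a linear combination of $\gamma_{k-1},\dots,\gamma_{k-p-q}$. Hence $\gamma_k=0$ for all $k\ge1$. Thus both $\eps_t(\theta)$ and $\eps_t$ are orthogonal to the closed span of $1,X_{t-1},X_{t-2},\dots$. Their difference lies in that span, so it is zero. Therefore $\phi^*\psi=\phi\psi^*$, and coprimality and the zero mean give $\theta=\theta_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Under \textbf{(C4)} and $E\eta_t^2<\infty$, we have $E|\eps_t|^\delta<\infty$ for some $\delta>0$ \citep[Lemma 2.3]{BHK03}. The same then holds for $X_t$ and $\xi_{\rho,t}$. By the Borel--Cantelli lemma, these sequences grow at most polynomially in $|t|$, almost surely. The $\pi_i$ decay faster than any power and more slowly than any geometric sequence. So $w_t<\infty$ and $\xi_{\rho,t}\le Cw_t$, which gives \textbf{(C3)}. By \eqref{eq:env} and \eqref{eq:env2}, $\|\dot e_t\|\le C$ and $|e_t|\le C(1+|\eta_t|)$, so $\Sigma$ is finite.

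Suppose $\Sigma$ is singular. Since $E(e_t^2\mid\F_{t-1})>0$, there is a nontrivial relation $\alpha_0^\top\dot e_t=\sum_{l=1}^m\alpha_le_{t-l}$. By Lemma \ref{lem:3}(ii), whose proof does not use \textbf{(N)} here, there is a least $l\ge1$ with $\alpha_l\ne0$. Given $\F_{t-l-1}$, the right side is a nonconstant affine function of $\eta_{t-l}$. The left side is bounded, so $\eta_t$ is bounded.

Replacing $M$ by $M_X$ multiplies each row of $Y_t$ and $G_t$ by $1+o_p(1)$, uniformly in $t$. This preserves (a) and (b), except possibly the limit of $S$. Let $Y_t(x)$ and $S(x)$ correspond to a threshold $x\ge M/2$. They are Lipschitz in $x$, and the right derivatives $Y_t'(x)$ are martingale differences with $\|Y_t'(x)\|\le C\|Y_t\|$. Hence, for $\epsilon<M/2$,
\[
E\sup_{|x-M|\le\epsilon}\|S(x)-S(M)\|\le\int_{M-\epsilon}^{M+\epsilon}E\|S'(x)\|\,dx\le C\epsilon ,
\]
and so $S(M_X)=S(M)+o_p(1)$.

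For $t>p$, zero initial values change $\eps_t(\cdot)$ by a sequence annihilated by $\psi(B)$, which decays geometrically in $|\cdot|_2$. They change $w_t$ by at most $\sum_{i>t}\pi_i|X_{t+1-i}|$, which decays faster than any power of $t$. So the changes in $Z_t$ are almost surely summable in $|\cdot|_1$, uniformly in $x\ge M/2$. They do not affect (a) or (b).
\end{proof}

In both examples $m=1$. The minimum in \eqref{eq:lim} is then $(\alpha^\top S)^2$, where $\alpha^\top\Gamma=0$ and $\alpha^\top\Sigma\alpha=1$. Since $\Gamma=E(H_t\dot e_t^\top)$, this minimum equals $T^2$, where
\begin{equation}\label{eq:T}
T=N^{-1/2}\sum e_tf_t,\qquad f_t=\alpha^\top H_t,\qquad E(f_t\dot e_t)=0,\qquad E(e_t^2f_t^2)=1 .
\end{equation}

\begin{proof}[Verification of Example \ref{ex:1}]
Up to a constant, $\eps_{t-1}(\theta)=\phi(B)\psi(B)v_{t-1}$, whose last term is $-\phi_1\psi_1v_{t-3}$. By Lemma \ref{lem:3}(ii), we may replace $H_t$ by $(1,v_{t-1},v_{t-2})^\top$ when $\psi_1=0$, and by $(1,v_{t-1},v_{t-2},v_{t-3})^\top$ otherwise. Let $\ell'$ use the first vector, with $\psi_1$ fixed at $0$. Let $\ell''$ use the second on all of $\Theta$. An extra constraint cannot decrease $R$, so $\ell(0)=\min(\ell',\ell'')$.

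Both problems satisfy Lemma \ref{lem:2} on a small ball, as in the proof of Theorem \ref{th:2}. In \eqref{eq:T}, $f_t'$ lies in the span of $1,v_{t-1},v_{t-2}$, and $f_t''$ is orthogonal to that span. Since $e_t^2=1$, (F2) shows that $T'$ and $T''$ converge jointly to independent standard normal variables.
\end{proof}

\begin{proof}[Verification of Example \ref{ex:2}]
Let $p=q=\tau$, a large integer. Let the $\eps_t$ be i.i.d.\ and symmetric, with $|\eps_t|=D:=\tau/\pi_\tau$ with probability $\tau^{-2}$, and $|\eps_t|=1$ otherwise. Define $\theta(x,y)$ by $\mu=0$, $\psi(z)=1-xz^\tau$ and $\phi(z)=1-(x+y)z^\tau$. Then
\[
\eps_t(\theta(x,y))=X_t-yV_t(x),\qquad V_t(x)=\sum_{j\ge1}x^{j-1}X_{t-j\tau}.
\]
Take $\theta_0=\theta(1/2,y_0)$, where $y_0>0$ is small and is chosen after $\tau$. Then $X_t=\eps_t+O(y_0)$ uniformly and $M=1+O(y_0)$. Since $A=\sum\pi_i>3/2$, the threshold in \eqref{eq:w} is never active.

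\emph{A second root.} Reversing the signs of all $\eps_u$ with $u\equiv t\pmod\tau$ preserves the law and the weights. It reverses every coordinate of $Z_t(\theta(x,y))$ except those for $\phi_\tau$ and $\psi_\tau$. So $EZ_t(\theta(x,y))=0$ exactly when $(x,y)$ is a stationary point of
\[
Ee_t^2(\theta(x,y))=\text{const}-2yy_0F(x,1/2)+y^2F(x,x),\qquad F(x,x')=E\frac{V_t(x)V_t(x')}{w_{t-1}^2}.
\]
It suffices to find a critical point $x_1<0$ of $g(x)=F(x,1/2)/F(x,x)^{1/2}$ with $g(x_1)\ne0$, and to put $y_1=y_0F(x_1,1/2)/F(x_1,x_1)$.

At $y_0=0$ we have $F(x,x')=\sum_{j\ge1}k_j(xx')^{j-1}$, where $k_j=E(\eps_{t-j\tau}^2/w_{t-1}^2)$. Here $(AD)^{-2}\le k_j\le\nu:=E\eps_t^2/A^2$. As $\tau\to\infty$, $\nu\sim(A\pi_\tau)^{-2}$ and $k_1\le1+(\tau\pi_\tau)^{-2}=o(\nu)$. Given $|\eps_{t-2\tau}|=D$, a large error occurs at a smaller lag with probability at most $2/\tau$. The lags $i\ge2\tau$ contribute to $w_{t-1}-A$ a conditional mean of at most
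\[
D\pi_{2\tau}+\tau^{-2}D\sum_{i>2\tau}\pi_i\le2D\pi_{2\tau}\le2\tau^{1-2\log2}\to0,
\]
because $i^2\pi_i$ decreases for $i\ge3$. So $w_{t-1}\to A$ in conditional probability, and $k_2\sim\nu$. Fix $\tau$ so large that
\[
F(-1/2,1/2)\le k_1-k_2/4+\nu/12<0 .
\]
Then $g(-1/2)<0<g(0)$, while $g(x)\to0$ as $x\downarrow-1$. Choose $-1<x_-<-1/2<x_+<0$ with $g(x_\pm)>g(-1/2)$. These strict inequalities persist for small $y_0>0$. So $g$ has a negative local minimum at some $x_1\in(x_-,x_+)$, and $0\ne y_1=O(y_0)$. Thus $\theta_1=\theta(x_1,y_1)$ is a second root, and it is allowed by \textbf{(C1)}. Let $\Theta$ consist of $\theta_1$ and a small ball around $\theta_0$.

\emph{The limit law.} Let $U_t(x)=(1,v_{t-1},\dots,v_{t-2\tau})^\top/w_{t-1}$, with $v_t=(1-xB^\tau)^{-2}X_t$. Let $\Pi_t$ be the $L^2$ projection of $e_{t-1}$ on the coordinates of $U_t(1/2)$. Put
\[
\zeta_t=e_t(e_{t-1}-\Pi_t),\qquad\zeta_t'=e_t(\theta_1)\big(U_t(x_1)^\top,e_{t-1}(\theta_1)\big)^\top .
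\]
By Lemma \ref{lem:3}(ii), $\zeta_t$ is proportional to the summand in \eqref{eq:T}, and $\zeta_t'$ is an invertible transform of $Z_t(\theta_1)$. Let $y_0\to0$ along a sequence for which $x_1\to x_*<0$.

At $y_0=0$, the variables $e_{t-1}$, $1/w_{t-1}$ and the other coordinates of $U_t(1/2)$ and $U_t(x_*)$ are linearly independent. Indeed, the signs of the errors are then independent of their moduli and of the weights, so in a linear relation the coefficient of each $\eps_{t-i}$ vanishes. Since $w_{t-1}/w_{t-2}$ is not constant, $e_{t-1}$ does not occur. The other terms vanish because $(1-z^\tau/2)^2$ and $(1-x_*z^\tau)^2$ are coprime. Moreover, $e_{t-1}$ is orthogonal to $1/w_{t-1}$ but not to $v_{t-1}/w_{t-1}$, so $\Pi_t$ is not a multiple of $1/w_{t-1}$. Hence $(\zeta_t,\zeta_t')$ converges uniformly to a martingale difference sequence with nonsingular covariance matrix. The same independence shows that, for small $y_0$, \textbf{(N)} holds and $W=E(\zeta_t'\zeta_t'^\top)$ is nonsingular.

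The vector $(\zeta_t,\zeta_t')$ is a bounded, centred function of i.i.d.\ errors. It changes by $O(j^{-2})$, uniformly in $y_0$, when the errors beyond lag $j$ are altered. Such a sequence obeys the central limit theorem with its long-run covariance matrix \citep[Theorem 21.1]{Bil68}. Its autocovariances are uniformly $O(j^{-2})$, so that matrix is nonsingular for small $y_0$, by dominated convergence. Fix such a $y_0$ and put $S_1=N^{-1/2}\sum\zeta_t'$. Lemma \ref{lem:2} on the ball and Lemma \ref{lem:1} at $\theta_1$ give
\[
\tilde\ell(0)=\min(T^2,\,S_1^\top W^{-1}S_1)+o_p(1).
\]
The limit of $(T,S_1)$ is nondegenerate normal, so the event $S_1^\top W^{-1}S_1<x<T^2$ has positive limiting probability. This proves the claim. The sample threshold is also inactive with probability tending to one, and initial values are negligible as in Corollary \ref{cor}.
\end{proof}

\end{document}
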